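\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Interpolation Without Overshooting:\\
A Simpler Proof of Fast Convergence for Mini-batch SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model fits its training data exactly, Stochastic Gradient Descent (SGD)
can converge exponentially fast with a constant step size. Ma, Bassily and
Belkin quantified this for convex losses and every mini-batch size $m$. Their
step size is $m/(\beta+(m-1)\lambda)$, where $\beta$ and $\lambda$ are the
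smoothness constants of the individual losses and of their average.

We give a simpler proof of their theorem, with the same hypotheses and
constants. It rests on two observations:
\begin{itemize}
\item At this step size, the new error is a sum of $m$ vectors, each having
non-negative expected inner product with the first sampled gradient. So on
average the step does not overshoot the minimizer.
\item For such a step, the mean squared error is bounded in terms of the mean
error alone, and the mean step is that of full gradient descent.
\end{itemize}
The same splitting extends their sharp results for the quadratic loss to the
general convex setting.
\end{abstract}

\section{Introduction}

Supervised learning typically minimizes an empirical loss
$\cL=\frac1n\sum_{i=1}^n\ell_i$, where $\ell_i$ measures the error on the $i$th
example. Over-parametrized models can often \emph{interpolate}, that is, make
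all the $\ell_i$ vanish at one point $w^*$. Every stochastic gradient then
vanishes at $w^*$, and SGD has no need to decrease its step size.

For batches of size one, exponential convergence in this regime follows from
\cite{MB11,NWS14}. Ma, Bassily and Belkin \cite[Theorem~1]{MBB18} found the
dependence on the batch size. If the $\ell_i$ are convex and $\beta$-smooth, and
$\cL$ is $\lambda$-smooth and $\alpha$-strongly convex, then the step size
\[
\eta^*(m)=\frac{m}{\beta+(m-1)\lambda}
\]
gives the rate $1-\eta^*(m)\alpha$. This formula is the source of their critical
batch size, which separates linear scaling from saturation.

Later work placed the theorem in broader frameworks: weak growth \cite{VBS19},
expected smoothness \cite{GLQ19} (see also the handbook \cite{GG23}), and
expected co-coercivity \cite{LBG21}, which is the closest to our approach. The
proofs we know share one plan. They expand the squared error, compute the second
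moment of the mini-batch gradient, bound it, and absorb the bound into the cross
term.

Our starting point is to read the denominator of $\eta^*(m)$ literally, as one
$\beta$ for the first sample and one $\lambda$ for each of the others. If
$\delta$ and $\delta^+$ are the errors before and after a step, and
$g_1,\dots,g_m$ are the sampled gradients, then the update is
\[
\bigl(\beta+(m-1)\lambda\bigr)\,\delta^+
=(\beta\delta-g_1)+(\lambda\delta-g_2)+\dots+(\lambda\delta-g_m).
\]
Each term on the right has non-negative expected inner product with $g_1$, and
this sign gives the theorem in one more line. We prove every inequality we use
from the definitions.

Section~\ref{sec:prelim} collects the elementary facts, and
Section~\ref{sec:main} gives the proof and compares it with earlier ones.
Section~\ref{sec:sharp}, which the main proof does not need, applies the same
splitting to optimal step and batch sizes.

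\section{Preliminaries}\label{sec:prelim}

For a differentiable $f:\R^d\to\R$, put
$D(v,w)=f(v)-f(w)-\ip{\nabla f(w)}{v-w}$. Given $c,\alpha>0$, we call $f$
\begin{itemize}
\item \emph{convex} if $D(v,w)\ge0$ for all $v,w$;
\item \emph{$c$-smooth} if $D(v,w)\le\frac c2\norm{v-w}^2$ for all $v,w$;
\item \emph{$\alpha$-strongly convex} if $D(v,w)\ge\frac\alpha2\norm{v-w}^2$ for
all $v,w$.
\end{itemize}
Suppose that $f\ge0$ and $f(w^*)=0$, so that $\nabla f(w^*)=0$. Then
$D(w,w^*)=f(w)$ and $D(w,w^*)+D(w^*,w)=\ip{\nabla f(w)}{w-w^*}$. Hence
\begin{align}
f(w)&\le\tfrac c2\norm{w-w^*}^2
&&\text{if $f$ is $c$-smooth,}\label{eq:upper}\\
\ip{\nabla f(w)}{w-w^*}&\ge\alpha\norm{w-w^*}^2
&&\text{if $f$ is $\alpha$-strongly convex.}\label{eq:mono}
\end{align}

The next lemma says that a gradient step of size $1/c$ does not overshoot. It is
the classical co-coercivity inequality \cite{BH77} at a minimizer, and the proof
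condenses the one in \cite[Theorem~2.1.5]{Nes04}.

\begin{lemma}\label{lem:coco}
If $f\ge0$ is convex and $c$-smooth and $f(w^*)=0$, then for every $w$,
\[
\ip{\nabla f(w)}{c(w-w^*)-\nabla f(w)}\ge0 .
\]
\end{lemma}
\begin{proof}
Let $u=\nabla f(w)/c$. By non-negativity, smoothness, \eqref{eq:upper} and
convexity, in that order,
\[
0\le f(w-u)\le f(w)-\tfrac c2\norm u^2\le f(w)-f(w^*+u)
\le\ip{\nabla f(w)}{w-w^*-u}.\qedhere
\]
\end{proof}

\section{Interpolation and No Overshooting: Convex Loss}\label{sec:main}

We work in the setting of \cite{MBB18}. The losses
$\ell_1,\dots,\ell_n:\R^d\to[0,\infty)$ are convex and $\beta$-smooth. Their
average $\cL$ is $\lambda$-smooth and $\alpha$-strongly convex.

\begin{assumption}[Interpolation]\label{as:interp}
Every $\ell_i$ vanishes at the minimizer $w^*$ of $\cL$.
\end{assumption}

From any $w_0\in\R^d$, mini-batch SGD with step size $\eta$ iterates
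\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\frac\eta m\sum_{j=1}^m\nabla\ell_{i_j}(w_t),
\end{equation}
where $i_1,\dots,i_m$ are independent and uniform in $\{1,\dots,n\}$, drawn
afresh at each step.

\begin{theorem}[{\cite[Theorem~1]{MBB18}}]\label{thm:main}
Let Assumption~\ref{as:interp} hold, let $m\ge1$, and take
$\eta=\eta^*(m)=\frac{m}{\beta+(m-1)\lambda}$. Then for all $t\ge0$,
\[
\E\,\cL(w_t)\le\frac\lambda2\,\bigl(1-\eta^*(m)\alpha\bigr)^t\,\norm{w_0-w^*}^2 .
\]
\end{theorem}

\begin{proof}
Condition on $w_t$, and put $\delta=w_t-w^*$ and $\delta^+=w_{t+1}-w^*$. The
gradients $g_j=\nabla\ell_{i_j}(w_t)$ are i.i.d.\ with mean $G=\nabla\cL(w_t)$.
By the choice of $\eta$,
\begin{equation}\label{eq:split}
\frac m\eta\,\delta^+=(\beta\delta-g_1)+\sum_{j=2}^m(\lambda\delta-g_j).
\end{equation}
Lemma~\ref{lem:coco} for $\ell_{i_1}$ gives $\ip{g_1}{\beta\delta-g_1}\ge0$. For
$j\ge2$, independence and Lemma~\ref{lem:coco} for $\cL$ give
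$\E\ip{g_1}{\lambda\delta-g_j}=\ip{G}{\lambda\delta-G}\ge0$. Therefore
$\E\ip{g_1}{\delta^+}\ge0$.

Now $\delta^+$ is the average of the vectors $\delta-\eta g_j$. By symmetry in
$j$, the sign just found, and \eqref{eq:mono},
\begin{equation}\label{eq:contract}
\E\norm{\delta^+}^2=\E\ip{\delta-\eta g_1}{\delta^+}
\le\ip{\delta}{\E\,\delta^+}=\ip{\delta}{\delta-\eta G}
\le(1-\eta\alpha)\norm\delta^2 .
\end{equation}
This holds for every $\delta\in\R^d$, so $1-\eta\alpha\ge0$. Iterate it, and
apply \eqref{eq:upper} to $\cL$.
\end{proof}

\noindent\textbf{Meaning of the step size.}
Identity \eqref{eq:split} expresses $w_{t+1}$ as a weighted average of $m$
single-sample steps, one of size $1/\beta$ and the others of size $1/\lambda$.
The first is short enough not to overshoot for its own loss. The others are
independent of $g_1$, so when tested against $g_1$ they act as full gradient
steps, for which $1/\lambda$ is short enough.

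\medskip\noindent\textbf{Critical batch size.}
Since $\cL$ is also $\beta$-smooth, we take $\lambda\le\beta$ from now on. With
$m^*=\beta/\lambda+1$, the two regimes of \cite{MBB18} correspond to which part
of this average carries more weight.
\begin{itemize}
\item Linear scaling: for $m\le m^*$ the first sample has at least half the
weight, and $\frac m{2\beta}\le\eta^*(m)\le\frac m\beta$.
\item Saturation: for $m>m^*$ the other samples have more than half, and
$\frac1{2\lambda}\le\eta^*(m)\le\frac1\lambda$.
\end{itemize}

\subsection{Second-moment proofs in the interpolation regime}

Write $\bar g=\frac1m\sum_jg_j$. The earlier routes to Theorem~\ref{thm:main}
pass through the two expansions
\begin{align}
\E\norm{\delta^+}^2&=\norm\delta^2-2\eta\ip G\delta+\eta^2\,\E\norm{\bar g}^2,
\label{eq:old1}\\
\E\norm{\bar g}^2&=\frac1{m^2}\sum_{j,k}\E\ip{g_j}{g_k}
=\frac1m\,\E\norm{g_1}^2+\frac{m-1}m\norm G^2.\label{eq:old2}
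\end{align}
The proof in \cite{MBB18} bounds the two terms of \eqref{eq:old2} using
fractions $p$ and $1-p$ of the loss, and then optimizes $p$. One can avoid $p$
by proving the growth bound $\E\norm{\bar g}^2\le2\cL(w_t)/\eta$ and applying
\cite[Theorem~5]{VBS19}. One can also keep loss values out of the recursion by
proving expected co-coercivity, $\E\norm{\bar g}^2\le\ip G\delta/\eta$, as in
\cite{LBG21}; for $m=1$ this use of co-coercivity is already in \cite{NWS14}.
The theorems of \cite{GLQ19,LBG21} allow noise at $w^*$ and give up a factor of
two in the step size, so we compare with their arguments specialized to zero
noise.

\begin{center}\small
\begin{tabular}{|l||c|c|c|}
\hline
Argument & Parameter & Loss values & Expansions\\
 & to optimize & in the recursion & \eqref{eq:old1} and \eqref{eq:old2}\\ \hline
Original \cite{MBB18} & yes & yes & yes\\ \hline
Growth bound \cite{VBS19,GLQ19} & no & yes & yes\\ \hline
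Expected co-coercivity \cite{LBG21} & no & no & yes\\ \hline
\textbf{Splitting \eqref{eq:split}} & no & no & no\\ \hline
\end{tabular}
\end{center}

The earlier proofs are not long, and we claim no new inequality here: the sign
condition $\E\ip{g_1}{\delta^+}\ge0$ is equivalent to expected co-coercivity.
The simplification is that it can be read off term by term from the linear
identity \eqref{eq:split} and then used as it stands. The second moment is never
formed, so it does not have to be computed, bounded or absorbed. The resulting
inequality $\E\norm{\delta^+}^2\le\ip\delta{\E\,\delta^+}$ is a version in
expectation of firm quasi-nonexpansiveness, a standard notion in fixed point
theory \cite{BC11}. The last two rows of the table use the hypothesis that each
$\ell_i$ is convex, which the first two can do without.

\section{How Far Can a Step Go: Sharp Rates, Step Sizes and Batch Sizes for
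Convex Loss}\label{sec:sharp}

A separate spectral analysis in \cite{MBB18} answers two more questions for the
quadratic loss:
\begin{itemize}
\item Which constant step size gives the best worst-case rate for a given $m$?
\item Which $m$ gives the best rate per gradient evaluation?
\end{itemize}
Our splitting shows that their answers hold throughout the setting of
Section~\ref{sec:main}. Related formulas for linear systems appear in
\cite{RT17,MTMN20}, and \cite{CKPG25} gives sharp rates when each individual
loss is strongly convex.

\subsection{Upper bound for an arbitrary step size}

Following \cite{MBB18}, define
\[
q(s)=(1-\eta s)^2+\frac{\eta^2s(\beta-s)}m,
\qquad \rho(m,\eta)=\max\{q(\alpha),q(\lambda)\}.
\]
We also write $K=\bigl(\beta+(m-1)(\lambda+\alpha)\bigr)/m$.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{as:interp}, for all $m\ge1$, $\eta>0$ and $t\ge0$,
\[
\tfrac2\lambda\,\E\,\cL(w_t)\le\E\norm{w_t-w^*}^2
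\le\rho(m,\eta)^t\,\norm{w_0-w^*}^2 .
\]
\end{theorem}
\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}. As in
\cite[Theorem~2.1.12]{Nes04}, consider $f(w)=\cL(w)-\frac\alpha2\norm{w-w^*}^2$.
If $\lambda>\alpha$, then $f$ satisfies the hypotheses of Lemma~\ref{lem:coco}
with $c=\lambda-\alpha$. If $\lambda=\alpha$, then $f\equiv0$. In both cases
$\ip{G-\alpha\delta}{\lambda\delta-G}\ge0$, that is,
\[
\ip{G}{(\lambda+\alpha)\delta-G}\ge\alpha\lambda\norm\delta^2 .
\]
Accordingly, we split the new error as
\[
\delta^+=(1-\eta K)\delta+\frac\eta m\Bigl[(\beta\delta-g_1)
+\sum_{j=2}^m\bigl((\lambda+\alpha)\delta-g_j\bigr)\Bigr].
\]
Testing against $g_1$ as before gives
$\E\ip{g_1}{\delta^+}\ge(1-\eta K)\ip G\delta
+\eta\frac{m-1}m\alpha\lambda\norm\delta^2$.
By \eqref{eq:mono} and its counterpart for smooth functions, which has the same
proof, $\ip G\delta=r\norm\delta^2$ for some $r\in[\alpha,\lambda]$. The first
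equality in \eqref{eq:contract} holds for any $\eta$, and yields
\begin{equation}\label{eq:affine}
\E\norm{\delta^+}^2\le
\Bigl[1-\eta^2\tfrac{m-1}m\alpha\lambda-\eta(2-\eta K)\,r\Bigr]\norm\delta^2 .
\end{equation}
The bracket is affine in $r$. It equals $q(\alpha)$ at $r=\alpha$ and
$q(\lambda)$ at $r=\lambda$, so it is at most $\rho(m,\eta)$. Iterate, and apply
\eqref{eq:upper}.
\end{proof}

\noindent\textbf{Quadratic loss.}
Let $\ell_i(w)=\frac12(\ip w{x_i}-y_i)^2$ with $\norm{x_i}^2\le\beta$, and
suppose that an interpolating solution exists. The matrix
$H=\frac1n\sum_ix_ix_i^T$ may be singular. However, the losses depend only on
the projection of $w$ onto the span of the $x_i$, which is the range of $H$, and
the projected iterates follow \eqref{eq:sgd} in that subspace. There we may take
$\alpha$ and $\lambda$ to be the smallest and largest non-zero eigenvalues of
$H$. This recovers \cite[Theorem~2]{MBB18}, where the loss is twice ours.

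\subsection{Tightness of the bound on the expected squared error}

The example in \cite[Theorem~3]{MBB18} has $\alpha=\lambda$. The rate is also
attained when they differ.

\begin{theorem}
Let $0<\alpha\le\lambda\le\beta$, with $\alpha/\beta$ and $\lambda/\beta$
rational. There is an interpolating problem on $\R^2$ with these constants such
that, for each $m$ and $\eta$, some $w_0\ne w^*$ gives
$\E\norm{w_t-w^*}^2=\rho(m,\eta)^t\norm{w_0-w^*}^2$ for all $t$.
\end{theorem}
\begin{proof}
Choose $n$ and $a_i,b_i\in\{0,\beta\}$ so that the $a_i$ average to $\alpha$ and
the $b_i$ to $\lambda$. Let $\ell_i(x,y)=\frac12(a_ix^2+b_iy^2)$. Each step
multiplies the first coordinate by an independent factor $1-\eta\bar a$, where
the batch average $\bar a$ has mean $\alpha$ and variance
$\alpha(\beta-\alpha)/m$. This factor has mean square $q(\alpha)$. For the
second coordinate we get $q(\lambda)$ in the same way. Take $w_0=(1,0)$ or
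$(0,1)$, according to which value is larger.
\end{proof}

\subsection{Best step size for each batch size}

The next result extends \cite[Theorem~4]{MBB18} to convex losses.

\begin{theorem}
The rate $\rho(m,\eta)$ is minimized at
$\eta=\min\bigl\{\frac m{\beta+(m-1)\alpha},\frac2K\bigr\}$, where it equals
\[
\rho^*(m)=\begin{cases}
1-\dfrac{m\alpha}{\beta+(m-1)\alpha}
&\text{if }(m-1)(\lambda-\alpha)\le\beta,\\[3mm]
1-\dfrac{4m(m-1)\alpha\lambda}{\bigl(\beta+(m-1)(\lambda+\alpha)\bigr)^2}
&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
The slope in $r$ of the bracket in \eqref{eq:affine} shows that $\rho=q(\alpha)$
for $\eta\le2/K$ and $\rho=q(\lambda)$ for $\eta\ge2/K$. As a function of
$\eta$, $q(s)$ is a convex parabola with minimum value $1-s\eta_s$ at
$\eta_s=m/(\beta+(m-1)s)$. Since $\eta_\lambda\le2/K$, the rate increases beyond
$2/K$, so the minimizer is $\min\{\eta_\alpha,2/K\}$. We have
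$\eta_\alpha\le2/K$ exactly when $(m-1)(\lambda-\alpha)\le\beta$, which gives
the first case. For the second, put $\eta=2/K$ in the bracket.
\end{proof}

\subsection{Choice of batch size}

A step costs $m$ gradient evaluations, so the rate per evaluation is
$\rho^*(m)^{1/m}$. As in the quadratic case \cite[Theorem~6]{MBB18}, a single
sample is best.

\begin{theorem}
For every $m\ge1$, we have $\rho^*(m)^{1/m}\ge\rho^*(1)$.
\end{theorem}
\begin{proof}
If $\alpha=\beta$, then $\rho^*(1)=0$. Otherwise let $x=\alpha/(\beta-\alpha)$.
By Bernoulli's inequality,
\[
\rho^*(m)\ge\min_\eta q(\alpha)=\frac1{1+mx}\ge\frac1{(1+x)^m}=\rho^*(1)^m.
\qedhere
\]
\end{proof}

\end{document}
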